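\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\RS}{R_{Z_\Sigma}}
\allowdisplaybreaks

\title{Weakly Secure Summation with User Dropouts:\\ Nearly Optimal Key Rates for Long Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

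\begin{document}
\maketitle

\begin{abstract}
In weakly secure summation, a server adds the independent uniform inputs of $K$ users, while any $S$ inputs stay perfectly hidden from the server and any $T$ colluding users, apart from what the sum reveals. For $S+T<K$ and no dropouts, the optimal key rate is known to be $S+T$. We study the two-round problem in which only $U$ users are guaranteed to survive, where $T<U<K$, keys are assigned in advance, and inputs may be arbitrarily long. When $U>S+T$, we achieve the key rate $S+T+U/(U-S-T)$. Our converse matches it up to an additive $o(1)$ as $U\to\infty$ with $T/U$ and $(U-S-T)/U$ bounded away from zero. For all parameters, we determine the optimal total and individual key rates within a factor of $2$, and within $1+o(1)$ as $\max\{S,U-T\}\to\infty$. This includes full security, whose optimal key rate is $(1+o(1))(K-T)U/(U-T)$ as $K-T\to\infty$. These optima place no limit on communication, and we prove that the smallest key and the shortest second round are in general incompatible.
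\end{abstract}

\section{Introduction}
In secure summation \cite{ZS}, $K$ users hold independent uniform inputs over a finite field and a server has to compute their sum. The users hide their inputs with correlated keys that are assigned in advance. If the server may learn nothing but the sum, these keys must contain $K-1$ symbols per input symbol. Li, Zhao and Sun \cite{LZS} showed that a weaker requirement removes the dependence on $K$. If every set of $S$ inputs has to be hidden from the server and any $T$ colluding users, with $S+T<K$, then the optimal key rate is $S+T$. They also solved the problem for arbitrary families of protected and colluding sets. Their masks cancel only when all of them arrive, and they named weak security under user dropouts as a direction for further work.

Tolerating dropouts is a basic requirement in federated learning \cite{Bon}. In the model of Zhao and Sun \cite{Drop}, the users first send masked inputs. The server then announces who has survived, and any $U$ of the survivors must be able to help it remove the sum of the survivors' masks. The standard solution stores the masks in a ramp secret sharing scheme \cite{BM}, which multiplies their size by $U/(U-T)$. LightSecAgg \cite{Light} does this for $K$ independent masks and uses the key rate $KU/(U-T)$. For weak security one can start from $S+T+1$ independent masks, one more than before because a sum of masks is revealed. This direct approach uses the key rate
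\begin{equation}
(S+T+1)\,\frac{U}{U-T}, \label{direct}
\end{equation}
which is quadratic in $T$ when $U-T$ is bounded.

Our main result is that, for long inputs and $U>S+T$, dropouts have only an additive cost. We achieve the key rate
\begin{equation}
S+T+\frac{U}{U-S-T}, \label{main}
\end{equation}
and we show that it is optimal up to a vanishing additive term when $U\to\infty$ and both $T$ and $U-S-T$ are at least constant fractions of $U$. For instance, let $(K,U,S,T)=(1000,600,1,500)$. The optimal rate is $501$ without dropouts and (\ref{direct}) equals $3012$, while we show that the optimum with dropouts lies between $507$ and $507.07$. When $U\le S+T$, the cost does become multiplicative. The optimum is then $(S+1)U/(U-T)$ up to a factor that is at most $2$ and tends to $1$ as $S\to\infty$. In particular, under full security the key of LightSecAgg is larger than necessary by a factor $(1-o(1))K/(K-T)$ as $K-T\to\infty$, provided that a longer second round is allowed. We also extend (\ref{main}) to the arbitrary families of \cite{LZS} when enough protected users survive.

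The scheme lets the masks serve as their own shares. Different input symbols are masked with codewords of different linear codes. Once the survivors are known, the users add up codewords whose unwanted parts lie in the same subcode, and they cover these parts with a single noise codeword. The grouping is an instance of ergodic interference alignment \cite{Erg} and is related to the repair of storage codes \cite{CJ,YB}. The converse shows that small keys force the second round to reveal much, and that whatever it reveals is charged to the key.

\section{Problem Statement and Definitions}
There are $K$ users, indexed by $[K]=\{1,\dots,K\}$, and one server. The inputs $W_1,\dots,W_K$ are independent and uniform over $\F_q^L$. User $k$ has a key $Z_k$ of $L_Z$ symbols from $\F_q$. All keys are functions of a source key $Z_\Sigma$, which has $L_{Z_\Sigma}$ symbols and is independent of the inputs. Entropy is measured in $q$-ary units. We write
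\[
V_k=(W_k,Z_k),\qquad W^{\cA}=\sum_{k\in\cA}W_k \quad\text{for }\cA\subseteq[K].
\]
A set in a subscript denotes a tuple, as in $W_{\cA}=(W_k)_{k\in\cA}$.

Communication has two rounds, as in \cite{Drop}. In the first round, User $k$ sends a function $X_k$ of $V_k$, consisting of $L_X$ symbols. The server announces the set $\cU$ of users whose messages have arrived. This \emph{survivor set} can be any subset of $[K]$ with at least $U$ elements. In the second round, each User $k\in\cU$ sends a function $Y_k^{\cU}$ of $V_k$, consisting of $L_Y$ symbols. We abbreviate $X=X_{[K]}$ and $Y^{\cU}=Y^{\cU}_{\cU}$. Users may drop out again, so any $U$ answers have to suffice:
\begin{equation}
\text{[Correctness]}\qquad H\big(W^{\cU}\,\big|\,X_{\cU},Y^{\cU}_{\cV}\big)=0\quad\text{for all }\cV\subseteq\cU\subseteq[K],\ |\cV|=U. \label{corr}
\end{equation}

As in \cite{LZS}, security is specified by a family $\mathfrak S$ of protected sets and a family $\mathfrak T$ of colluding sets. Both are nonempty and closed under taking subsets. For every survivor set $\cU$, we require
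\begin{equation}
\text{[Security]}\qquad I\big(W_{\cS};X,Y^{\cU}\,\big|\,W^{\cU},V_{\cT}\big)=0\quad\text{for all }\cS\in\mathfrak S,\ \cT\in\mathfrak T. \label{sec}
\end{equation}
As in \cite{Drop}, the server is given all transmitted messages, because a user who appears to have dropped out may only be late.

The two communication rates, the individual key rate and the source key rate are
\[
R_1=\frac{L_X}{L},\qquad R_2=\frac{L_Y}{L},\qquad R_Z=\frac{L_Z}{L},\qquad \RS=\frac{L_{Z_\Sigma}}{L}.
\]
A tuple $(R_1,R_2,R_Z,\RS)$ is achievable if, for every $\epsilon>0$, there is a scheme for some $L$ that satisfies (\ref{corr}) and (\ref{sec}) and whose rates exceed these values by at most $\epsilon$. The optimal key rates $R_Z^*$ and $\RS^*$ are the infima of $R_Z$ and $\RS$ over all achievable tuples.

\subsection{Auxiliary Definitions}
\begin{definition}[Threshold Case]
In the threshold case, $\mathfrak S$ consists of all sets of at most $S$ users and $\mathfrak T$ of all sets of at most $T$ users, where
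\begin{equation}
S\ge1,\qquad 0\le T<U<K,\qquad S+T<K. \label{range}
\end{equation}
\end{definition}

The condition $T<U$ is necessary, because $U$ colluders can decode every input from $X$. The case $U=K$ has no dropouts. Values $S\ge K-T$ are covered by Corollary \ref{cor:full}.

\begin{definition}[Margin and Key Bounds]
In the threshold case, set
\[
D=U-T,\qquad M=\max\{S,D\},\qquad \lambda=\frac{M+1}{D}.
\]
For an integer $1\le j\le\min\{S,D\}$ and a real number $\beta$, set
\begin{equation}
\lambda_j(\beta)=1+\frac{S+1-j}{j}\big(1-(D-j)\beta\big). \label{lamj}
\end{equation}
\end{definition}

\begin{example}\label{ex}
Let $(K,U,S,T)=(6,5,1,2)$. Then $D=M=3$ and $\lambda=4/3$. The rate (\ref{direct}) is $20/3$, and we will show that $14/3\le\RS^*\le 11/2$.
\end{example}

\section{Results}
All results hold over every finite field, and all lower bounds apply to nonlinear schemes as well.

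\begin{theorem}\label{thm:key}
Consider the threshold case (\ref{range}).

(a) If $U>S+T$, then
\begin{equation}
S+T+\frac{U}{U-S-T+\theta}\ \le\ \RS^*\ \le\ S+T+\frac{U}{U-S-T}, \label{eq:a}
\end{equation}
where $\theta=\min\big\{S,\,2\sqrt{S(S+T)/T}\big\}$ for $T\ge1$, and $\theta=S$ for $T=0$.

(b) For all parameters, with $\gamma=\min\big\{2,\,(1+1/\sqrt M)^2\big\}$,
\begin{equation}
\lambda\le R_Z^*\le\gamma\lambda,\qquad S+1+T\lambda\le\RS^*\le\gamma\,(S+1+T\lambda). \label{eq:b}
\end{equation}
A single achievable tuple meets both upper bounds.
\end{theorem}

Suppose that $U\to\infty$ while $T/U$ and $(U-S-T)/U$ stay bounded away from zero. Then $\theta=O(\sqrt U)$, so the two sides of (\ref{eq:a}) differ by $O(1/\sqrt U)$. In particular, if $S/U\to\sigma$ and $T/U\to\tau>0$ with $\sigma+\tau<1$, then
\[
\RS^*=S+T+\frac{1}{1-\sigma-\tau}+o(1),
\]
however large $K$ is. In the other regime, $U\le S+T$, the lower bound on $\RS^*$ in (\ref{eq:b}) equals $(S+1)U/(U-T)$. This regime contains the fully secure problem of \cite{Drop}.

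\begin{corollary}\label{cor:full}
Let $0\le T<U<K$, and let $\mathfrak T$ consist of all sets of at most $T$ users. If $\mathfrak S$ contains all sets of $K-T-1$ users, in particular if it contains $[K]$, then
\[
\frac{(K-T)U}{U-T}\ \le\ \RS^*\ \le\ \min\bigg\{2,\Big(1+\frac1{\sqrt{K-T-1}}\Big)^2\bigg\}\frac{(K-T)U}{U-T}.
\]
\end{corollary}

The next theorem takes communication into account.

\begin{theorem}\label{thm:comm}
Consider the threshold case (\ref{range}).

(a) For every integer $x\ge\max\{1,D-S\}$, linear schemes achieve
\begin{equation}
R_1=1,\quad R_2=\frac{S+x}{xD},\quad R_Z=\Big(1+\frac1x\Big)\frac{S+x}{D},\quad \RS=S+1+\frac Sx+TR_Z. \label{ach}
\end{equation}

(b) Every achievable tuple satisfies $R_1\ge1$, $R_2\ge1/D$ and
\begin{equation}
R_Z\ge\lambda_j(R_2),\qquad \RS\ge S+1+T\lambda_j(R_2)\qquad\text{for }1\le j\le\min\{S,D\}. \label{trade}
\end{equation}
\end{theorem}

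\begin{corollary}\label{cor:trade}
In the threshold case with $U>S+T$, the rates $R_Z=1+1/(U-S-T)$ and $R_2=1/(U-S-T)$ are achievable together. Moreover, for every achievable tuple and every $0<\eta<1$,
\[
R_2=\frac1{U-T}\ \Longrightarrow\ R_Z\ge1+\frac{S}{U-T},\qquad\quad
R_Z\le1+\eta\ \Longrightarrow\ R_2\ge\frac{1-\sqrt\eta}{U-S-T+S\sqrt\eta}.
\]
\end{corollary}
\begin{proof}
Take $x=D-S$ in (\ref{ach}). The first implication is (\ref{trade}) with $j=1$. For the second, take $j=\lceil(1-\sqrt\eta)S\rceil$. Then $S+1-j\ge j\sqrt\eta$, so (\ref{trade}) gives $(D-j)R_2\ge1-\sqrt\eta$. Finally, $D-j\le D-S+S\sqrt\eta$.
\end{proof}

For example, let $S=D/2$ and $D\to\infty$. The optimal individual key rate tends to $1$, but the shortest second round requires a rate of at least $3/2$. Approaching the optimal individual key rate asymptotically doubles the second round, and our scheme pays just this factor. No such conflict arises without dropouts \cite{LZS}.

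Finally, we consider arbitrary families.

\begin{theorem}\label{thm:gen}
Let $U<K$, and suppose that $\cP=\bigcup_{\cS\in\mathfrak S}\cS$ is nonempty. Set
\[
a=\max_{\cS\in\mathfrak S,\,\cT\in\mathfrak T}|(\cS\cup\cT)\cap\cP|,\qquad U_{\cP}=U-(K-|\cP|).
\]
If $U_{\cP}>a$, then
\[
a+1\ \le\ \RS^*\ \le\ a+1+\frac{a}{U_{\cP}-a}.
\]
\end{theorem}

Here $U_{\cP}$ is the number of protected users that are guaranteed to survive. The hypothesis implies $a\le|\cP|-2$. In this situation, $a$ is the optimal key rate without dropouts by \cite[Theorem 1]{LZS}.

\section{Converse Proofs}
Throughout this section we fix a scheme, and $R_1,R_2,R_Z,\RS$ denote its rates. The resulting inequalities pass to achievable tuples by taking limits. We begin with Example \ref{ex}.

\subsection{Proof of Example \ref{ex}}
Let $\cU=[6]$. By Lemma \ref{lem:key} below, the source key has to pay both for what the second round reveals and for what stays hidden afterwards:
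\[
L_{Z_\Sigma}\ge H(Y^{\cU}|X)+H(V_{[6]}|X,Y^{\cU}).
\]
By the chain rule and security, the second term is at least
\[
H(W_1|X,Y^{\cU})+H(W_2|X,Y^{\cU},V_1)+H(W_3|X,Y^{\cU},V_1,V_2)=3L.
\]
Now consider the first term. The first round and any two answers reveal nothing about the sum (Lemma \ref{lem:hidden}), whereas five answers determine it. Thus any three answers add at least $L$ symbols to any other two. Averaging (Lemma \ref{lem:avg}) gives $H(Y^{\cU}|X)\ge5L/3$, and hence $\RS\ge14/3$.

\subsection{Preliminary Lemmas}
The first lemma is the standard concavity of average entropies \cite{Han}.

\begin{lemma}\label{lem:avg}
Let $\xi_1,\dots,\xi_n,C$ be finite random variables, and let $\phi(i)$ be the mean of $H(\xi_{\cA}|C)$ over all $i$-element sets $\cA\subseteq[n]$. Then $\phi(i)/i$ is nonincreasing. If $\phi(t+j)-\phi(t)\ge jc$ for some $t\ge0$ and $j\ge1$, then $\phi(i)\ge ic$ for all $i\le t+j$.
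\end{lemma}
\begin{proof}
The increment $\phi(i+1)-\phi(i)$ is the mean of $H(\xi_k|\xi_{\cA},C)$ over $|\cA|=i$ and $k\notin\cA$. It is nonincreasing in $i$, because conditioning reduces entropy. So $\phi$ is concave with $\phi(0)=0$, which gives the first claim. For $1\le i\le t+j$, concavity also gives
\[
\frac{\phi(i)}i\ge\frac{\phi(t+j)}{t+j}\ge\frac{\phi(t+j)-\phi(t)}j. \qedhere
\]
\end{proof}

The next two lemmas hold for arbitrary families, provided that $U<K$.

\begin{lemma}\label{lem:key}
We have $L_X\ge L$, and $L_Z\ge H(V_k|X)$ for every $k$. For every survivor set $\cU$,
\begin{equation}
L_{Z_\Sigma}\ge H(V_{[K]}|X)=H(Y^{\cU}|X)+H(V_{[K]}|X,Y^{\cU}). \label{split}
\end{equation}
\end{lemma}
\begin{proof}
Apply (\ref{corr}) to the survivor set $[K]$ and a set $\cV$ that avoids $k$. It shows that $W_k$ is a function of $X_k$ and $V_{[K]\setminus\{k\}}$. Given $Z_k$, the pair $(W_k,X_k)$ is independent of $V_{[K]\setminus\{k\}}$. Therefore
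\[
H(W_k|X_k,Z_k)=H\big(W_k\big|X_k,Z_k,V_{[K]\setminus\{k\}}\big)=0.
\]
It follows that $L=H(W_k|Z_k)\le L_X$, and that $H(V_{\cA}|X)=H(Z_{\cA}|X)\le H(Z_{\cA})$ for every $\cA$. The equality in (\ref{split}) holds because $Y^{\cU}$ is a function of $V_{[K]}$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\cS\in\mathfrak S$ and $\cT\in\mathfrak T$ be disjoint. For every survivor set $\cU\not\subseteq\cS\cup\cT$,
\begin{equation}
H(W_{\cS}|X,Y^{\cU},V_{\cT})=|\cS|L. \label{h1}
\end{equation}
If $\cS\ne\emptyset$ and $\cS\cup\cT\ne[K]$, then also
\begin{align}
H(W^{[K]}|X,V_{\cT})&=L, \label{h2}\\
H(W_{\cS},W^{[K]}|X,V_{\cT})&=(|\cS|+1)L. \label{h3}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{corr}) and (\ref{sec}), the left side of (\ref{h1}) equals $H(W_{\cS}|W^{\cU},V_{\cT})$. This is $|\cS|L$, because $W^{\cU}$ contains an input from outside $\cS\cup\cT$.

For (\ref{h2}), pick $k\in\cS$ and use the survivor set $\cU'=[K]\setminus\{k\}$. Since $W^{[K]}=W^{\cU'}+W_k$,
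\[
H(W^{[K]}|X,V_{\cT})\ge H(W_k|X,V_{\cT},W^{\cU'})\overset{(\ref{sec})}{=}H(W_k|V_{\cT},W^{\cU'})=L.
\]
Finally, $W^{[K]}$ is a function of $(X,Y^{[K]})$, so (\ref{h1}) gives $H(W_{\cS}|X,V_{\cT},W^{[K]})=|\cS|L$. Adding (\ref{h2}) yields (\ref{h3}).
\end{proof}

\subsection{Converse for Theorem \ref{thm:key}(b) and Theorem \ref{thm:comm}}
We now turn to the threshold case. First we bound the two terms of (\ref{split}).

\begin{lemma}\label{lem:two}
(a) For $i\le U$, the mean of $H(Y^{[K]}_{\cA}|X)$ over all $i$-element sets $\cA\subseteq[K]$ is at least $iL/D$.

(b) Let $\cU$ be a survivor set with $|\cU|>S+T$. For $i\le S+T$, the mean of $H(V_{\cA}|X,Y^{\cU})$ over all $i$-element sets $\cA\subseteq[K]$ is at least $iL$. Consequently,
\begin{equation}
H(Y^{\cU}|X)\le(\RS-S-T)L. \label{price}
\end{equation}
\end{lemma}
\begin{proof}
For $\cT\subset\cV$ with $|\cT|=T$ and $|\cV|=U$, equations (\ref{corr}) and (\ref{h2}) give
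\[
H\big(Y^{[K]}_{\cV}\big|X,Y^{[K]}_{\cT}\big)\ge H\big(W^{[K]}\big|X,Y^{[K]}_{\cT}\big)\ge H(W^{[K]}|X,V_{\cT})=L.
\]
Part (a) follows from Lemma \ref{lem:avg} with $t=T$ and $j=D$.

For disjoint $\cS,\cT$ of sizes $S,T$, equation (\ref{h1}) gives $H(V_{\cS}|X,Y^{\cU},V_{\cT})\ge SL$. The first claim of (b) follows from Lemma \ref{lem:avg} with $t=T$ and $j=S$. Its case $i=S+T$, together with (\ref{split}), gives (\ref{price}).
\end{proof}

The next lemma compares several survivor sets. If the answers have small entropy, then $T+j$ users already know much about every sum that the server might request. Many of these sums are independent, so the keys of these users must be large.

\begin{lemma}\label{lem:many}
Let $\beta$ be a number such that $H(Y^{\cU}_{\cV}|X)\le U\beta L$ whenever $\cV\subseteq\cU$, $|\cV|=U$ and $|\cU|\ge K-1$. Then, for $1\le j\le\min\{S,D\}$,
\[
R_Z\ge\lambda_j(\beta),\qquad \RS\ge S+1+T\lambda_j(\beta).
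\]
\end{lemma}
\begin{proof}
Order the users uniformly at random. Let $\cT$ be the first $T$ users, let $\cA$ be the next $j$, and let $b_1,\dots,b_{S-j}$ be the next $S-j$. Put
\[
\cC=\cT\cup\cA,\qquad \cS=\cA\cup\{b_1,\dots,b_{S-j}\},\qquad \cU_0=[K],\qquad \cU_i=[K]\setminus\{b_i\}.
\]
The tuple $\Gamma=(W_{\cA},W^{\cU_0},\dots,W^{\cU_{S-j}})$ is an invertible function of $(W_{\cS},W^{[K]})$. By (\ref{h3}),
\begin{equation}
H(V_{\cA}|X,V_{\cT})\ge I(\Gamma;V_{\cA}|X,V_{\cT})\ge(S+1)L-\sum_{i=0}^{S-j}H(W^{\cU_i}|X,V_{\cC}). \label{many1}
\end{equation}

Fix $i$ and a value $\cU$ of $\cU_i$. Then $\cC$ is a uniform $(T+j)$-element subset of $\cU$. Extend it uniformly to a $U$-element subset $\cV$ of $\cU$. By (\ref{corr}),
\[
H(W^{\cU}|X,V_{\cC})\le H(Y^{\cU}_{\cV}|X,Y^{\cU}_{\cC}).
\]
Let $\phi$ be the function of Lemma \ref{lem:avg} for the variables $(Y^{\cU}_k)_{k\in\cU}$ given $X$. The mean of the right side is
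\[
\phi(U)-\phi(T+j)\le\Big(1-\frac{T+j}{U}\Big)\phi(U)\le(D-j)\beta L.
\]

Now let $\psi$ be the function of Lemma \ref{lem:avg} for $V_1,\dots,V_K$ given $X$. Taking the mean of (\ref{many1}), we obtain
\[
\psi(T+j)-\psi(T)\ge\big(S+1-(S+1-j)(D-j)\beta\big)L=j\lambda_j(\beta)L.
\]
Hence $\psi(1)\ge\lambda_j(\beta)L$ and $\psi(T)\ge T\lambda_j(\beta)L$. By Lemma \ref{lem:key}, $L_Z\ge\psi(1)$. By the same lemma and (\ref{h3}),
\[
L_{Z_\Sigma}\ge H(V_{\cT}|X)+H(V_{[K]}|X,V_{\cT})\ge H(V_{\cT}|X)+(S+1)L.
\]
The mean of the right side is $\psi(T)+(S+1)L$.
\end{proof}

Theorem \ref{thm:comm}(b) now follows. Lemma \ref{lem:key} gives $R_1\ge1$, Lemma \ref{lem:two}(a) with $i=1$ gives $R_2\ge1/D$, and Lemma \ref{lem:many} with $\beta=R_2$ gives (\ref{trade}).

Next we prove the lower bounds of Theorem \ref{thm:key}(b). If $S\ge D$, they are the case $j=D$ of (\ref{trade}), since $\lambda_D(R_2)=(S+1)/D=\lambda$. If $S<D$, then $\lambda=1+1/D$. Lemma \ref{lem:two}(a) with $i=U$ and (\ref{price}) with $\cU=[K]$ give
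\begin{equation}
\RS\ge S+T+\frac UD=S+1+T\lambda. \label{first}
\end{equation}
Moreover, for every $k$,
\[
L_Z\ge H(V_k|X)\ge H(Y_k^{[K]}|X)+H(V_k|X,Y^{[K]}).
\]
By Lemma \ref{lem:two} with $i=1$, the mean of the right side over $k$ is at least $L/D+L=\lambda L$.

\subsection{Converse for Theorem \ref{thm:key}(a)}
Let $U>S+T$, and put $p=\RS-S-T$. Inequality (\ref{first}) gives $p\ge U/D$, which is the desired bound when $\theta=S$. So assume that $T\ge1$ and that $\rho=\sqrt{S(S+T)/T}$ satisfies $2\rho<S$.

Every survivor set has more than $S+T$ elements. Hence (\ref{price}) shows that Lemma \ref{lem:many} applies with $\beta=p/U$, whatever the length of the answers. Put $i=\lceil\rho\rceil$ and $j=S+1-i$, so that $1\le j\le S<D$. The bound on $\RS$ in Lemma \ref{lem:many} reads
\[
p-1\ge\frac{Ti}{j}\Big(1-\frac{(D-j)p}{U}\Big).
\]
Rearranging, and using $U=D+T$, we get
\begin{align*}
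\frac Up&\le D-j+\frac{j(T+j)}{j+Ti}\\
&\le(U-S-T)+(i-1)+\frac{S(S+T)}{Ti}\\
&\le U-S-T+2\rho.
\end{align*}
This is the lower bound in (\ref{eq:a}).

\subsection{Converse for Theorem \ref{thm:gen}}
Both families are closed under subsets, so there are disjoint sets $\cS\in\mathfrak S$ and $\cT=\{k_1,\dots,k_t\}\in\mathfrak T$, both contained in $\cP$, with $|\cS|+t=a<K$. Each $\{k_i\}$ belongs to $\mathfrak S$. The chain rule and (\ref{h1}) give
\[
H(V_{[K]}|X,Y^{[K]})\ge\sum_{i=1}^tH(W_{k_i}|X,Y^{[K]},V_{k_1},\dots,V_{k_{i-1}})+H(W_{\cS}|X,Y^{[K]},V_{\cT})=aL.
\]
Also $H(Y^{[K]}|X)\ge H(W^{[K]}|X)=L$, by (\ref{h2}) with no colluders. Now (\ref{split}) gives $\RS\ge a+1$.

\section{Achievability Proofs}
We first explain the idea on Example \ref{ex}. We then prove Theorem \ref{thm:comm}(a), and derive the other upper bounds from its scheme.

\subsection{The Idea for Example \ref{ex}}
Mask one input symbol of each user with a random codeword of a linear code of length $6$ and dimension $S+T+1=4$. For a survivor set $\cU$, the codewords that sum to zero over $\cU$ form a subcode of dimension $3$. Suppose that two input positions use different codes with the same subcode. The two masks of User $k$ can then be written as
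\[
a_k^1t^1+\mathbf b_ky^1\qquad\text{and}\qquad a_k^2t^2+\mathbf b_ky^2.
\]
Here $t^1,t^2$ are the two sums of masks that the server needs, and $y^1,y^2$ are unwanted vectors of length $3$. Suppose that the users also hold an independent random codeword $(\mathbf b_kn)_{k\in[6]}$ of the subcode. User $k$ answers with the sum of its three symbols,
\[
a_k^1t^1+a_k^2t^2+\mathbf b_k(y^1+y^2+n).
\]
There are five unknowns, so for generic coefficients any five answers determine $t^1$ and $t^2$. The noise $n$ hides the unwanted part. We have used $4+4+3=11$ key symbols for two input symbols.

The difficulty is that the keys are fixed before $\cU$ is known. We therefore use almost every code equally often, so that almost every input position finds a partner for each $\cU$. The users obtain the noise by locally rescaling codewords that were also stored in advance.

\subsection{Key Units and Groups}
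Fix an integer $x\ge\max\{1,D-S\}$. We work over $\F=\F_Q$, where $Q$ is a large power of $q$, and view a block of input symbols as one element of $\F$. This identification preserves addition. Set
\[
w=D,\qquad m=S+x,\qquad r=mT+wS,\qquad d=r+w.
\]
Then
\begin{equation}
m\ge w\qquad\text{and}\qquad mU=xw+r. \label{dim}
\end{equation}
A matrix $\bG$ with $Km$ rows is divided into blocks $\bG_1,\dots,\bG_K$ of $m$ rows, and $\bG_{\cA}$ denotes the stack of the blocks indexed by $\cA$. Let $\bE=[\bI_w\ \mathbf 0]\in\F^{w\times m}$.

The source key consists of independent units of two kinds.
\begin{itemize}
\item A \emph{mask unit} with matrix $\bG\in\F^{Km\times d}$ is a uniform vector $s\in\F^d$. User $k$ stores $\bG_ks$, and uses $\bE\bG_ks$ to mask $w$ input symbols.
\item A \emph{noise unit} with matrix $\bF\in\F^{Km\times r}$ is a uniform vector $n\in\F^r$. User $k$ stores $\bF_kn$.
\end{itemize}
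All matrices are fixed and public.

\begin{definition}[Group]
For a survivor set $\cU$, a $\cU$-group consists of matrices $\bA^1,\dots,\bA^x\in\F^{Km\times w}$ and $\bB\in\F^{Km\times r}$ that satisfy
\begin{equation}
\sum_{k\in\cU}\bE\bA^i_k=\bI_w\quad(i\in[x]),\qquad\sum_{k\in\cU}\bE\bB_k=\mathbf 0, \label{zs}
\end{equation}
together with invertible matrices $\bP^1,\dots,\bP^x\in\F^{d\times d}$ and $\bL_1,\dots,\bL_K\in\F^{m\times m}$. Its $x$ mask matrices and its noise matrix are given by
\begin{equation}
\bG^i=[\bA^i\ \bB]\,\bP^i\quad(i\in[x]),\qquad \bF_k=\bL_k^{-1}\bB_k\quad(k\in[K]). \label{mats}
\end{equation}
The group is good if it has the following two properties.
\begin{itemize}
\item[(G1)] For every $\cV\subseteq\cU$ with $|\cV|=U$, the square matrix $[\bA^1\ \cdots\ \bA^x\ \bB]_{\cV}$ is invertible.
\item[(G2)] The rows of $\bB_k$, $k\in\cT$, together with the rows of $\bE\bB_k$, $k\in\cS$, are linearly independent whenever
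\begin{equation}
\cS\cap\cT=\emptyset,\qquad|\cT|\le T,\qquad|\cS\cup\cT|\le S+T,\qquad\cU\not\subseteq\cS\cup\cT. \label{pairs}
\end{equation}
\end{itemize}
\end{definition}

For any $u\in\cU$, the constraints (\ref{zs}) determine the first $w$ rows of block $u$ of $\bA^i$ and $\bB$, and leave all other entries free. In particular, the number $N$ of $\cU$-groups does not depend on $\cU$. The next lemma shows that the matrices they require are nearly uniformly distributed, whatever $\cU$ is.

\begin{lemma}\label{lem:count}
There is $\epsilon=\epsilon(Q)$, tending to zero as $Q\to\infty$, such that the following holds for every survivor set $\cU$. For a uniformly random $\cU$-group, every $i\in[x]$, and all fixed matrices $\bG'\in\F^{Km\times d}$ and $\bF'\in\F^{Km\times r}$,
\begin{align}
\Pr[\text{the group is good}]&\ge1-\epsilon, \label{p1}\\
\Pr[\bG^i=\bG']&\le(1+\epsilon)Q^{-Kmd}, \label{p2}\\
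\Pr[\text{the group is good and }\bF=\bF']&\le(1+\epsilon)Q^{-Kmr}. \label{p3}
\end{align}
\end{lemma}
\begin{proof}
We use the following fact. Append independent uniform rows to linearly independent rows in $\F^\ell$, for a total of at most $\ell$ rows. Then the result is linearly dependent with probability at most $\sum_{h\ge1}Q^{-h}=1/(Q-1)$.

Consider a pair that satisfies (\ref{pairs}), and solve (\ref{zs}) at a user $u\in\cU\setminus(\cS\cup\cT)$. The rows in (G2) are then independent and uniform in $\F^r$. Their number is
\[
(m-w)|\cT|+w|\cS\cup\cT|\le(m-w)T+w(S+T)=r.
\]
For (G1) with $\cV\ne\cU$, solve (\ref{zs}) at a user $u\in\cU\setminus\cV$. The matrix in (G1) is then uniform. For (G1) with $\cV=\cU$, pick any $u\in\cU$, and add the first $w$ rows of all other blocks to those of block $u$. These rows become $[\bI_w\ \cdots\ \bI_w\ \mathbf 0]$, which has rank $w$, and the remaining rows are independent and uniform. So each condition fails with probability at most $1/(Q-1)$. The number of conditions does not depend on $Q$, and (\ref{p1}) follows.

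If $\bG^i=\bG'$, then by (\ref{zs}) and (\ref{mats}) the first $w$ rows of $\bP^i$ equal $\sum_{k\in\cU}\bE\bG'_k$. These rows are uniform over the $w\times d$ matrices of rank $w$, so this has probability at most $(1+o(1))Q^{-wd}$. Given $\bP^i$, the matrix $[\bA^i\ \bB]$ must take one prescribed value, which has probability at most $Q^{-(Km-w)d}$. This proves (\ref{p2}).

In a good group, $\bB_{\cU}$ has rank $r$ by (G1), and hence so does $\bF_{\cU}$. For (\ref{p3}) we may therefore assume that $\bF'_{\cU}$ has rank $r$. If $\bF=\bF'$, then
\[
\sum_{k\in\cU}\bE\bL_k\bF'_k=\mathbf 0.
\]
If the $\bL_k$ were uniform over all $m\times m$ matrices, the left side would be uniform over $\F^{w\times r}$. They would all be invertible with probability $1-o(1)$. So for uniform invertible $\bL_k$, the equation has probability at most $(1+o(1))Q^{-wr}$. Given the $\bL_k$, the matrix $\bB$ must take one prescribed value, which has probability at most $Q^{-(Km-w)r}$. This proves (\ref{p3}).
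\end{proof}

\subsection{Achievable Scheme for Theorem \ref{thm:comm}(a)}
\emph{Keys.} A \emph{slot} for $\cU$ is a pair of a good $\cU$-group and an index $i\in[x]$. The matrix of this slot is $\bG^i$. Let $c_{\cU}(\bG)$ be the number of slots for $\cU$ with matrix $\bG$. Let $c'_{\cU}(\bF)$ be the number of good $\cU$-groups with noise matrix $\bF$. For each $\bG$ and each $\bF$, the source key contains
\[
\min_{\cU}c_{\cU}(\bG)\ \text{ mask units with matrix }\bG,\qquad\max_{\cU}c'_{\cU}(\bF)\ \text{ noise units with matrix }\bF.
\]
Let $N_1$ and $N_0$ be the total numbers of mask units and noise units. We claim that
\begin{equation}
N_0\le(1+\epsilon)N,\qquad N_1\ge(1-2^{K+1}\epsilon)\,xN. \label{stock}
\end{equation}
The first bound follows by summing (\ref{p3}) over all matrices. For the second, put $\bar c=(1+\epsilon)xNQ^{-Kmd}$. Each difference $\bar c-c_{\cU}(\bG)$ is nonnegative by (\ref{p2}). For fixed $\cU$, these differences sum to at most $2\epsilon xN$ by (\ref{p1}). Hence
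\[
N_1\ge\sum_{\bG}\Big(\bar c-\sum_{\cU}\big(\bar c-c_{\cU}(\bG)\big)\Big)\ge xN-2^K\cdot2\epsilon xN.
\]

For every $\cU$, we can now place all mask units in distinct slots with matching matrices. We can also give every good $\cU$-group its own noise unit with the matching matrix. Fix such an assignment for each $\cU$. Some slots may stay empty, and some noise units may stay unused.

\emph{First round.} Each input consists of $N_1$ pieces in $\F^w$, one for each mask unit. For a unit $s$ with matrix $\bG$, User $k$ sends the corresponding piece of $W_k$ plus $\bE\bG_ks$.

\emph{Second round.} Consider a good $\cU$-group. Let $J\subseteq[x]$ index its occupied slots, let $s^i$ be the mask unit in slot $i$, and let $n$ be its noise unit. Split $\bP^is^i$ into its first $w$ entries $t^i$ and its last $r$ entries $y^i$. For this group, User $k\in\cU$ sends the $m$ symbols
\begin{equation}
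\sum_{i\in J}\bG^i_ks^i+\bL_k\bF_kn\ \overset{(\ref{mats})}{=}\ \sum_{i\in J}\bA^i_kt^i+\bB_k\Big(n+\sum_{i\in J}y^i\Big). \label{answer}
\end{equation}
The left side is a function of $Z_k$.

\emph{Correctness.} By (G1), the answers of any $U$ users in $\cU$ determine all $t^i$, $i\in J$. By (\ref{zs}), we have $\sum_{k\in\cU}\bE\bG^i_ks^i=t^i$. Every mask unit occupies a slot, so the server can remove all masks from $\sum_{k\in\cU}X_k$.

\emph{Rates.} Count symbols of $\F$. An input and a first-round message each have $wN_1$ symbols, and an answer has at most $mN$. An individual key has $m(N_1+N_0)$ symbols, and the source key has $dN_1+rN_0$. Letting $Q\to\infty$ in (\ref{stock}), we achieve
\[
R_1=1,\qquad R_2=\frac m{xw},\qquad R_Z=\Big(1+\frac1x\Big)\frac mw,\qquad\RS=1+\Big(1+\frac1x\Big)\frac rw.
\]
Since $r/w=S+Tm/w$, this is the tuple (\ref{ach}).

\subsection{Proof of Security}
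\begin{lemma}\label{lem:secure}
If $\cU$ is a survivor set and $\cS,\cT$ satisfy (\ref{pairs}), then $W_{\cS}$ is independent of $(X,Y^{\cU},V_{\cT},W^{\cU})$.
\end{lemma}
\begin{proof}
The inputs and all key units together form a uniform vector over $\F$. Let $\Delta$ be any vector of the same length as $W_{\cS}$. We construct a translation of the uniform vector that adds $\Delta$ to $W_{\cS}$ and leaves $(X,Y^{\cU},V_{\cT})$ unchanged.

Consider a good $\cU$-group and an occupied slot $i\in J$. For $k\in\cS$, let $\Delta_k^i\in\F^w$ be the piece of $\Delta$ that belongs to User $k$ and to the mask unit in this slot. By (G2), there is $e^i\in\F^r$ with
\[
\bB_ke^i=0\quad(k\in\cT),\qquad\bE\bB_ke^i=\Delta^i_k\quad(k\in\cS).
\]
In every good group, make the following changes.
\begin{itemize}
\item For each $i\in J$ and each $k\in[K]$, add $\bE\bB_ke^i$ to the corresponding piece of $W_k$.
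\item For each $i\in J$, subtract $e^i$ from $y^i$ and keep $t^i$ fixed. This is a translation of $s^i$, because $\bP^i$ is invertible.
\item Add $\sum_{i\in J}e^i$ to $n$.
\end{itemize}
Different groups use different units, so these changes are consistent. They add $\Delta$ to $W_{\cS}$.

Each mask $\bE\bG^i_ks^i$ changes by $-\bE\bB_ke^i$, so $X$ is unchanged. The right side of (\ref{answer}) is unchanged, and hence so is $Y^{\cU}$. For $k\in\cT$, the input pieces and the stored symbols change by $\bE\bB_ke^i$, by $-\bB_ke^i$ and by $\bL_k^{-1}\bB_k\sum_{i\in J}e^i$. All of these are zero, so $V_{\cT}$ is unchanged.

Translations preserve the uniform distribution, and $\Delta$ was arbitrary. Thus $W_{\cS}$ is uniform given $(X,Y^{\cU},V_{\cT})$. Finally, $W^{\cU}$ is a function of $(X,Y^{\cU})$.
\end{proof}

To verify (\ref{sec}), take $|\cS|\le S$ and $|\cT|\le T$. Since $V_{\cT}$ is given, we may assume that $\cS$ and $\cT$ are disjoint. If $\cU\not\subseteq\cS\cup\cT$, then Lemma \ref{lem:secure} applies. Otherwise pick $u\in\cU\setminus\cT$, which is possible because $U>T$. Then $u\in\cS$, and $W_u$ is a function of $W_{\cS\setminus\{u\}}$, $W^{\cU}$ and $V_{\cT}$. Removing $u$ from $\cS$ therefore does not change the mutual information in (\ref{sec}), and Lemma \ref{lem:secure} applies to the smaller set. This completes the proof of Theorem \ref{thm:comm}(a).

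\subsection{Achievability for Theorem \ref{thm:key}, Corollary \ref{cor:full} and Theorem \ref{thm:gen}}
For Theorem \ref{thm:key}(a), take $x=D-S=U-S-T$ in (\ref{ach}). Then $R_Z=1+1/x$, and
\[
\RS=S+T+1+\frac{S+T}{x}=S+T+\frac U{U-S-T}.
\]

For Theorem \ref{thm:key}(b), observe that both key rates in (\ref{ach}) are at most
\[
\Big(1+\frac1x\Big)\max\Big\{1,\frac{S+x}{M+1}\Big\}
\]
times their lower bounds in (\ref{eq:b}). The choice $x=\max\{1,D-S\}$ gives $S+x\le M+1$, so this factor is at most $2$. The choice $x=\max\{\lceil\sqrt M\rceil,D-S\}$ gives $S+x\le M+1+\sqrt M$, so the factor is at most $(1+1/\sqrt M)^2$.

For Corollary \ref{cor:full}, put $S=K-T-1$. Then $S\ge D$, and Theorem \ref{thm:key}(b) gives the stated bounds for this threshold case. The lower bound remains valid when $\mathfrak S$ is enlarged. So does the upper bound, because the scheme protects all inputs. Indeed, for $|\cT|\le T$, pick $u\in\cU\setminus\cT$ and put $\cS=[K]\setminus(\cT\cup\{u\})$. This pair satisfies (\ref{pairs}), and $W_{[K]}$ is a function of $(W_{\cS},W^{\cU},V_{\cT})$.

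For Theorem \ref{thm:gen}, the users outside $\cP$ send their inputs unmasked and use no key. The users in $\cP$ run our scheme with the parameters
\[
(K',U',S',T')=(|\cP|,\,U_{\cP},\,1,\,a-1),\qquad x=U_{\cP}-a,
\]
and the survivor set $\cU\cap\cP$. These parameters satisfy (\ref{range}), and the source key rate is $a+1+a/(U_{\cP}-a)$. Any $U$ users include at least $U_{\cP}$ members of $\cP$, so the scheme is correct.

For security, take $\cS\in\mathfrak S$ and $\cT\in\mathfrak T$, and put $\cS'=\cS\setminus\cT$ and $\cT'=\cT\cap\cP$. We may assume that $\cS'\ne\emptyset$. Then $|\cT'|\le a-1$ and $|\cS'\cup\cT'|\le a<|\cU\cap\cP|$. By Lemma \ref{lem:secure}, $W_{\cS'}$ is independent of $(X_{\cP},Y^{\cU},V_{\cT'})$. The inputs outside $\cP$ are independent of all these variables jointly. Adding them to the server's view therefore reveals nothing about $W_{\cS'}$, and (\ref{sec}) follows.

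\section{Discussion}
Under dropouts, the key rate of weakly secure summation has two regimes. If more than $S+T$ users survive, the masks themselves contain enough redundancy to recover their sum, and the additional key rate is at most $U/(U-S-T)$. Otherwise the $U-T$ survivors beyond a coalition must store enough to unmask $S+1$ inputs, and this requirement determines the rate within a factor of $2$.

Weak security has been extended to hierarchical, decentralized and multi-server networks without dropouts \cite{Hier,Dec,Multi}. Dropouts have recently been studied under full security in hierarchical and decentralized networks \cite{HierDrop,DecDrop}, and with keys generated by the users \cite{ZWC}. To our knowledge, the key rate had not been studied with both features present.

Several ingredients come from other problems. For $x=U-S-T$, our answer rate equals the repair bandwidth per helper of a minimum storage regenerating code of dimension $S+T+1$ with $U$ helpers, and Lemma \ref{lem:many} is in the spirit of the cut-set bound for such codes \cite{Dim}. Adding coordinates that have identical interference is the mechanism of the repair scheme in \cite{YB}. Recovering linear functions of coded data with little communication is studied in \cite{SW}. Aligned noise is used for secure matrix multiplication in \cite{GCSA}, and keys are converted locally into zero-sum keys for a selected set in \cite{MDS}. What our problem requires in addition is a single supply of masks and noise that can be aligned for every survivor set. This is provided by Lemma \ref{lem:count}.

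Our bounds do not give the exact optimum for general finite parameters, nor the whole tradeoff between key and communication. Arbitrary families with $U_{\cP}\le a$ also remain open. As in \cite{LZS}, weak security relies on the inputs being independent and uniform. Finally, our construction needs an input length that is at least exponential in $K$, and we do not know whether the same rates can be approached with short inputs.

\end{document}
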